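# What Unlabeled Data Buy in Distributionally-Robust Learning: A Pythagorean Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frogner, Claici, Chien and Solomon (2019) confine the adversary of Wasserstein distributionally robust learning (DRL) to a slice of the usual ball: the distributions whose feature marginal agrees with the unlabeled data. The slice is empty below a radius $\varepsilon_0$. We ask how much harm the adversary can do above that radius. We show that, to leading order, the worst-case loss exceeds the true risk by $\sqrt{\varepsilon-\varepsilon_0}\,\Omega$, with an explicit regularizer $\Omega$. This holds for smooth losses under the quadratic cost, and for the error rate of a linear classifier under the Euclidean cost. We also show that the radius needed to reach the true distribution is asymptotically a multiple of $\varepsilon_0$, set by a Tsallis entropy of the label noise. Together these results give the exact asymptotic value of unlabeled data. With $d$ features, $K$ classes and the quadratic cost, they multiply the slack in the performance guarantee by at most $\sqrt{1-K^{-2/d}}$. Conventional DRL needs at least $(d/(2\log K))^{d/2}$ times as many labels to match this.

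## 1 Introduction

A classifier is easier to trust when it comes with a bound on its future loss. Wasserstein DRL supplies one (Shafieezadeh-Abadeh et al., 2015). It minimizes the worst expected loss over a ball around the labeled sample, and the optimal value bounds the true risk whenever the ball contains the data distribution. With many features such a ball is very large, and the bound is often vacuous.

Frogner et al. (2019) keep only the members of the ball that have the feature marginal seen in unlabeled data. We call this set the **slice**. In their experiments the slice gives useful bounds at radii where the ball gives none. Their theory shows that the problem is tractable, but it does not say how large the improvement is.

In this paper we compute the improvement. The key quantity appears in their work as a numerical precaution: the radius $\varepsilon_0$ below which the slice is empty. We show that the adversary must spend $\varepsilon_0$ on restoring the marginal and gains nothing by doing so. Only the remainder $\varepsilon-\varepsilon_0$ can be used against the classifier (Theorems 1 and 2). The remainder needed to reach the true distribution is an $O(\log K/d)$ fraction of the radius (Theorem 3).

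The same results give a rule for choosing the radius. As an application, we identify the penalty that unlabeled data induce in logistic regression.

## 2 Background

### 2.1 Notation

The feature space $\mathcal X\subset\mathbb R^d$ is compact and convex, and the label space $\mathcal Y$ has $K\ge2$ elements. The data distribution $\mathbb P$ has class densities $p_y$. We put $p=\sum_yp_y$ and $\eta_y=p_y/p$. Labels are **deterministic** if every $\eta_y$ is $0$ or $1$ almost surely, and **noisy** otherwise.

We write $\hat{\mathbb P}$ for the empirical measure of $n$ independent samples $z_i=(x_i,y_i)$, and $R(\ell)=\mathbf E^{\mathbb P}\ell$ for the risk. Subscripts $\mathcal X$ and $\mathcal Y$ denote marginals. All limits are taken in probability as $n\to\infty$, with $\mathbb P$ fixed.

The transport cost is
$$c(z,z')=|x-x'|^q+\kappa\,\mathbf 1\{y\ne y'\},\qquad q\in\{1,2\},\quad d>2q,\quad 0<\kappa<\infty .$$
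We write $\mathcal W_c$ for the optimal cost, with no root taken, and $W_q$ for the usual Wasserstein distance on $\mathbb R^d$. Throughout, $b_n\to0$ is any deterministic sequence with $\liminf n^{q/d}b_n>0$.

### 2.2 Distributional robustness with unlabeled data

Let $\mathcal B_\varepsilon=\{\mu:\mathcal W_c(\mu,\hat{\mathbb P})\le\varepsilon\}$. Let $\mathcal U$ be the set of distributions that have feature marginal $\mathbb P_{\mathcal X}$ and label probabilities in given closed intervals. We assume that the intervals contain a probability vector within $O_P(n^{-1/2})$ of $\mathbb P_{\mathcal Y}$. This covers both the strong and the weak prior of Frogner et al. (2019).

The worst-case losses with and without unlabeled data are
$$f_\varepsilon(\ell)=\sup_{\mu\in\mathcal U\cap\mathcal B_\varepsilon}\mathbf E^\mu\ell,\qquad f^{\rm ball}_\varepsilon(\ell)=\sup_{\mu\in\mathcal B_\varepsilon}\mathbf E^\mu\ell .$$
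The **slack** of either one is its excess over $R(\ell)$. The **minimal radius** and the **covering radius** are
$$\varepsilon_0=\min_{\mu\in\mathcal U}\mathcal W_c(\mu,\hat{\mathbb P}),\qquad \varepsilon_*=\mathcal W_c(\mathbb P,\hat{\mathbb P}).$$
The learner can compute the first but not the second.

### 2.3 Related work

A small Wasserstein ball acts as a gradient penalty (Bartl et al., 2021; Gao et al., 2024). For the error rate, robustness produces perimeter penalties (Bungert et al., 2023). Linear constraints are handled by subtracting the gradient of a multiplier, and the form of $\Omega$ in Theorem 1 comes from that idea. Bartl et al. treat finitely many constraints. The closest result is that of Sauldubois and Touzi (2024), who fix a one-dimensional marginal under the adapted Wasserstein distance and leave higher dimensions open. In both works the center of the ball satisfies the constraint, so $\varepsilon_0=0$.

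Much smaller radii can certify a fixed hypothesis class without covering $\mathbb P$ (Gao, 2023). We study the covering guarantee, which holds for all losses at once.

Theorem 3 rests on the asymptotics of random matching (Dereich et al., 2013). For non-uniform densities and $q=1$, the limit was stated by Dobrić and Yukich (1995), and Barthe and Bordenave (2013) found a gap in the proof. Huesmann et al. (2024) treat $q=2$, and Huesmann and Wachtel (2026) study the underlying comparison of boundary conditions. Appendix C proves the version we need, for which we claim no priority.

## 3 The worst-case loss over the slice

### 3.1 Why existing expansions do not apply

In both settings below, the ball satisfies
$$f^{\rm ball}_\varepsilon(\ell)=R(\ell)+\sqrt\varepsilon\;\Omega^{\rm ball}(\ell)+o_P(\sqrt{b_n})\quad\text{uniformly in }0\le\varepsilon\le b_n.\tag{1}$$
Expansions of this kind are familiar, and the appendices include the short proofs.

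The slice is harder because it does not contain the center. The adversary must spread $n$ atoms into a density, which costs $\varepsilon_0\asymp n^{-q/d}$. This is the same order as the whole budget $\varepsilon_*$, and the spreading might itself be done harmfully.

For some samples it can be. Take $\mathbb P_{\mathcal X}$ uniform on a cube, and put two examples with labels $\pm1$ at the center of each cell of a regular grid. At radius exactly $\varepsilon_0$, the adversary can give the right half of every cell the label $+1$. This raises the loss $\ell=yx_1$ by order $n^{-1/d}$. We show that no such gain is possible for random samples.

### 3.2 Smooth losses

We state the main result, which is proved in Appendix B.

**Theorem 1 (Pythagorean law).** *Let $q=2$, and define*
$$\Omega(\ell)=\inf_{u\in C^1(\mathbb R^d)}\big\|\nabla_x\ell(X,Y)-\nabla u(X)\big\|_{L^2(\mathbb P)} .$$
*Uniformly over $\ell$ in any compact subset of $C^1(\mathcal X\times\mathcal Y)$,*
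$$f_\varepsilon(\ell)=R(\ell)+\sqrt{\varepsilon-\varepsilon_0}\;\Omega(\ell)+o_P(\sqrt{b_n})\quad\text{uniformly in }0\le\varepsilon-\varepsilon_0\le b_n.\tag{2}$$
*This remains true if $\mathbb P_{\mathcal X}$ is replaced, in the definition of $\mathcal U$, by the empirical measure of $N_u\ge n$ independent unlabeled samples. The ball satisfies (1) with $\Omega^{\rm ball}(\ell)=\|\nabla_x\ell\|_{L^2(\mathbb P)}$.*

The densities need no regularity, and their supports need not be connected.

Here $\varepsilon$ is a squared radius. Thus $\sqrt{\varepsilon-\varepsilon_0}$ is the radius that the slice would have if the ball were Euclidean and $\mathcal U$ were an affine subspace. The reason is a symmetry of the sample. If the classes are displaced in a way that nearly preserves their total density, the displaced features are nearly a fresh sample from $\mathbb P_{\mathcal X}$. Spreading them therefore costs $\varepsilon_0$ again.

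### 3.3 The error rate

The same formula holds for the classification error under the Euclidean cost, which is the cost used in the experiments of Frogner et al. The proof is in Appendix D.

**Theorem 2 (Error rate).** *Let $q=1$ and $\mathcal Y=\{\pm1\}$. Suppose that $p_\pm$, extended by zero, are continuous on $\mathbb R^d$. Let $\ell$ be the 0–1 loss of a linear classifier with decision hyperplane $H$, with points on $H$ counted as errors. Then (1) and (2) hold with*
$$\Omega^{\rm ball}(\ell)=\Big(2\int_Hp\Big)^{1/2},\qquad \Omega(\ell)=\Big(4\int_Hp\,\eta_+\eta_-\Big)^{1/2}.$$

The ball charges for all data near the decision boundary. The slice charges only where the classes overlap, because the adversary must trade each point that it pushes across the boundary for a point of the other class.

## 4 How large must $\varepsilon$ be?

### 4.1 The covering radius

From here on, the main text assumes that the densities $p_y$ are Riemann integrable. The next result is proved in Appendix C.

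**Theorem 3 (Covering radius).** *There is $\beta\in(0,\infty)$, depending only on $q$ and $d$, such that*
$$n^{q/d}\varepsilon_0\to\beta\int p^{1-q/d},\qquad n^{q/d}\varepsilon_*\to\beta\sum_y\int p_y^{1-q/d}.$$
*Consequently*
$$\frac{\varepsilon_*}{\varepsilon_0}\to\Lambda=\frac{\int p^{1-q/d}\sum_y\eta_y^{1-q/d}}{\int p^{1-q/d}}\in[1,K^{q/d}].$$
*We have $\Lambda=1$ exactly when the labels are deterministic, and $\Lambda=K^{q/d}$ exactly when they are uniform and independent of the features.*

Equivalently, $\Lambda-1$ is $q/d$ times a weighted average of the Tsallis entropy of $\eta(x)$, of order $1-q/d$.

Theorem 3 gives a **rule for the radius** that needs no validation data: take $\varepsilon=\gamma\varepsilon_0$ with $\gamma>K^{q/d}$. For every $\mathbb P$ considered here, the ball then contains $\mathbb P$ with probability tending to one. No $\gamma<K^{q/d}$ has this property.

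### 4.2 The value of unlabeled data

Frogner et al. compare the two methods at the radius $\varepsilon_*$. For this comparison we assume that the label intervals contain $\mathbb P_{\mathcal Y}$, so that $\varepsilon_*\ge\varepsilon_0$.

**Corollary 4.** *In the setting of Theorem 1 or Theorem 2, if $\Omega^{\rm ball}(\ell)>0$, then*
$$\frac{f_{\varepsilon_*}(\ell)-R(\ell)}{f^{\rm ball}_{\varepsilon_*}(\ell)-R(\ell)}\to\rho=\sqrt{1-\frac1\Lambda}\;\frac{\Omega(\ell)}{\Omega^{\rm ball}(\ell)} .$$
*In the first setting $\rho^2\le1-K^{-2/d}$, and in the second $\rho^2\le\frac12(1-2^{-1/d})$. Both bounds are attained.*

*Proof.* Apply (1), (2) and Theorem 3, with $b_n$ a large multiple of $n^{-q/d}$. For the bounds, take $u=0$ in Theorem 1 and use $\eta_+\eta_-\le1/4$ in Theorem 2. Equality holds for uniform independent labels, provided in the first setting that $\sum_y\nabla_x\ell(x,y)=0$. ∎

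For the quadratic cost, the slack of the ball is proportional to $n^{-1/d}$. Conventional DRL therefore needs
$$\rho^{-d}\ge(1-K^{-2/d})^{-d/2}\ge\Big(\frac{d}{2\log K}\Big)^{d/2}$$
times as many labels to match the slice asymptotically. With ten features and two classes, this factor exceeds $27{,}000$.

The gain does not require knowing $\varepsilon_*$. At the computable radius $\gamma\varepsilon_0$, the slack of the slice is asymptotically at most $\sqrt{\gamma-1}$ times that of the ball at $\varepsilon_*$.

## 5 Application: Logistic regression

### 5.1 The induced penalty

Let $q=2$, $\mathcal Y=\{0,1\}$ and $\eta=\eta_1$. The loss is $\log(1+e^{s(x)})-y\,s(x)$ with $s(x)=\langle\theta,x\rangle+\theta_0$, and the parameters range over a compact set. The first term does not depend on the label, so $u$ absorbs it. Conditioning on $X$ gives
$$\Omega^2=\mathbf E[\eta(1-\eta)]\,|\theta|^2+\theta^\top M\theta,\qquad \theta^\top M\theta=\inf_u\mathbf E\,|\eta(X)\theta-\nabla u(X)|^2 .$$
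The last expression is a nonnegative quadratic form because orthogonal projection is linear. To leading order, the method is thus logistic regression with a Mahalanobis penalty. Three consequences follow.

1. **The order improves exactly when labels are deterministic.** With noisy labels and $\theta\neq0$, we have $\Lambda>1$ and $\Omega>0$. The slack at $\varepsilon_*$ then has order $n^{-1/d}$, as for the ball. With deterministic labels it is $o_P(n^{-1/d})$.

2. **The penalty favors the correct direction.** Suppose $\eta(x)=G(\langle\theta_*,x\rangle)$ for any measurable link $G$. Approximating $G$ by continuous functions and integrating shows that $\eta\theta_*$ is a limit of gradients. Hence $M\theta_*=0$, and no direction is penalized less than $\theta_*$.

3. **In a well-specified model, the whole gain comes from the radius.** At the true parameter $\mathbf E[\nabla_x\ell\mid X]=0$, so $\Omega=\Omega^{\rm ball}$. This parameter uniquely minimizes $R$, and the expansions are uniform. If $\theta_*\ne0$, the two *optimized* guarantees therefore exceed the minimal risk in the limiting ratio $\sqrt{1-1/\Lambda}$.

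### 5.2 The Euclidean cost

The experiments of Frogner et al. combine the logistic loss with $q=1$. We do not obtain the exact constant for this combination. Appendix E shows that the gain persists up to a logarithm.

**Proposition 5.** *Let $q=1$ and $\ell\in C^1$. Suppose that*
$$L=\sup\Big\{\frac{\ell(z)-\ell(z')}{c(z,z')}:\ z'\in\operatorname{supp}\mathbb P,\ z\ne z'\Big\}>0 .$$
*Then the ratio of slacks in Corollary 4 is at most $C\sqrt{\log(Kd)/d}+o_P(1)$, with $C$ universal.*

## 6 Conclusion

In the settings of Theorems 1 and 2, unlabeled data subtract $\varepsilon_0$ from the adversary's budget and remove the label-independent part of the loss from its reach. With many features, $\varepsilon_0$ is nearly all of the covering radius, so the first effect alone is worth a very large number of labels.

Our results hold for fixed $d>2q$ as $n\to\infty$, and they do not say how large $n$ must be. The exact order of the slack for deterministic labels remains open, as does the exact constant in Proposition 5.

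## Appendix A. Preliminaries

We use the following result on the empirical measure $\hat\lambda$ of $n$ samples from $\lambda$.

**Theorem 6 (Dereich et al., 2013).** *Let $1\le q<d/2$. For all probability measures $\lambda$ on a fixed bounded set, $\mathbf EW_q^q(\lambda,\hat\lambda)\le Cn^{-q/d}$. If $\lambda$ is uniform on the unit cube, then $n^{q/d}\mathbf EW_q^q(\lambda,\hat\lambda)$ converges to some $\beta\in(0,\infty)$.*

Let $\nu$ denote the feature marginal imposed in $\mathcal U$. We record five elementary facts.

**(A1) Stability.** A transport cost with bounded ground cost changes by $O(t)$ when one argument changes by $t$ in total variation. By bounded differences, the cost between a fixed measure and an empirical measure is within $O_P(n^{-1/2})$ of its mean, uniformly in the fixed measure. Since $d>2q$, such errors are $o_P(n^{-q/d})$.

**(A2) Labels as positions.** Let $\iota$ map $\mathcal X\times\mathcal Y$ onto $K$ sufficiently distant translates of $\mathcal X$ in $\mathbb R^d$. Then
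$$|\iota z-\iota z'|^q\wedge\kappa\le c(z,z')\le|\iota z-\iota z'|^q .$$
The upper bound of Theorem 6 therefore applies to $\mathcal W_c$, and $\varepsilon_*=O_P(n^{-q/d})$.

**(A3) Splitting.** A sample from a fixed finite mixture $\sum_ja_j\lambda_j$ splits into samples of sizes $a_jn+O_P(\sqrt n)$. By (A1), we may match each component to its own sample, with error $O_P(n^{-1/2})$. A component of mass $a$ then costs at most $(Ca^{1-q/d}+o_P(1))n^{-q/d}$. For $q=1$, this also bounds $|\int k\,d(\lambda-\hat\lambda)|$, uniformly over uniformly bounded 1-Lipschitz functions $k$ that vanish off a fixed set of mass $a$.

**(A4) The label constraint.** Suppose $\mu$ has feature marginal $\nu$ and label marginal within $O_P(n^{-1/2})$ of $\mathbb P_{\mathcal Y}$. Relabeling a mass $O_P(n^{-1/2})$ puts it in $\mathcal U$. Carrying the labels along an optimal plan for the features therefore gives
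$$\varepsilon_0=W_q^q(\nu,\hat{\mathbb P}_{\mathcal X})+O_P(n^{-1/2})=O_P(n^{-q/d}).$$

**(A5) Reduction to one radius.** Put $r=\sqrt{b_n}$, so that $\varepsilon_0=O_P(r^2)$ and $n^{-1/2}=o(r^2)$. By monotonicity in $\varepsilon$, it suffices to prove (2) at $\varepsilon=\varepsilon_0+s^2r^2$ for each fixed $s\in[0,1]$. Likewise it suffices to prove (1) at $\varepsilon=s^2r^2$. If $s\Omega=0$, the lower bound in (2) follows from the upper bound for $1-\ell$, because the slice is nonempty. In Theorem 2, $1-\ell$ is almost everywhere the loss of the opposite classifier.

## Appendix B. Proof of the Pythagorean law

Write $\|\cdot\|$ for the norm of $L^2(\mathbb P;\mathbb R^d)$. Let $\mathcal G$ be the closure in this space of the fields $\nabla u(x)$ with $u\in C^1(\mathbb R^d)$.

**Lemma 7.** *If $v\perp\mathcal G$, the law of $X+hv(X,Y)$ is at $W_2$-distance $o(h)$ from $\mathbb P_{\mathcal X}$ as $h\downarrow0$.*

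*Proof.* Write $v=\bar v+v^\circ$, where $\bar v(x)=\mathbf E[v\mid X=x]$. Fix $\delta>0$.

*The centered part.* We first prove the statement for $v^\circ$. Call a law *cyclic* if it is uniform on a list $a_1,\dots,a_m$ of rational vectors with sum zero, repetitions allowed. Cyclic laws form a countable $W_2$-dense subset of the centered laws with finite variance.

We can therefore approximate the conditional law of $v^\circ$ given $X=x$ by a cyclic law that takes finitely many values as $x$ varies, with root-mean-square $W_2$ error at most $\delta$. By convexity of $W_2^2$, this changes the displaced law by at most $\delta h$. By convexity again, it suffices to treat one cyclic law and the restriction $g$ of $p$ to the set where that law is used.

Put $s_j=a_1+\dots+a_j$, so that $s_0=s_m=0$, and define
$$g_0(x)=\min_jg(x+hs_j),\qquad g_j(x)=g_0(x-hs_j)\le g(x).$$
Translation is continuous in $L^1$, so $\int(g-g_j)=\int(g-g_0)\to0$ as $h\to0$.

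The displaced density is $\frac1m\sum_{j=1}^mg(\cdot-ha_j)$. In its $j$-th term, split $g=g_{j-1}+(g-g_{j-1})$. Translation by $ha_j$ turns $g_{j-1}$ into $g_j$. Since $g_m=g_0$, the sum of these parts is unchanged. Moving the remainders back costs at most $h^2\max_j|a_j|^2\int(g-g_0)=o(h^2)$. As $\delta$ is arbitrary, the statement holds for $v^\circ$.

*The mean part.* Choose $b\in C_c^\infty$ with $\|b-\bar v\|\le\delta$. For small $t$, the map $\Phi_t=\mathrm{id}+tb$ is a diffeomorphism. Put $\mu_t=(\Phi_t)_\#\mathbb P_{\mathcal X}$. For a test function $u$, the field $\bar v$ is orthogonal to $\nabla(u\circ\Phi_t)$, so
$$\frac d{dt}\int u\,d\mu_t=\int\big\langle\nabla u(\Phi_t),\,b-D\Phi_t\,\bar v\big\rangle\,d\mathbb P_{\mathcal X}.$$
Thus $\mu_t$ solves the continuity equation with a velocity of $L^2(\mu_t)$-norm at most $\delta+O(t)$. The time integral of this norm bounds the $W_2$-distance traveled (Ambrosio et al., 2008, Theorem 8.3.1). Hence $W_2(\mathbb P_{\mathcal X},\mu_h)\le\delta h+O(h^2)$.

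*Combination.* We have $\|X+hv-\Phi_h(X+hv^\circ)\|\le\delta h+O(h^2)$. By the first part, the law of $\Phi_h(X+hv^\circ)$ is within $o(h)$ of $\mu_h$. The distance in the lemma is therefore at most $2\delta h+o(h)$. ∎

**Lemma 8.** *If $v\perp\mathcal G$, then $W_2^2\big(\nu,\frac1n\sum_i\delta_{x_i+rv(z_i)}\big)=\varepsilon_0+o_P(r^2)$.*

*Proof.* Apply an optimal coupling from Lemma 7 independently to each example. This gives points $\tilde x_i$ that are i.i.d. with law $\mathbb P_{\mathcal X}$, independent of $\nu$, and satisfy
$$\frac1n\sum_i|x_i+rv(z_i)-\tilde x_i|^2=o_P(r^2).$$
Given $\nu$, the costs $W_2^2(\nu,\frac1n\sum_i\delta_{\tilde x_i})$ and $W_2^2(\nu,\hat{\mathbb P}_{\mathcal X})$ have the same mean. By (A1) and (A4), both equal $\varepsilon_0+o_P(r^2)$. The triangle inequality and $\varepsilon_0=O_P(r^2)$ complete the proof. ∎

*Proof of Theorem 1.* Consider plans $\pi$ on pairs $(z,z')$ with $x\sim\nu$ and $z'\sim\hat{\mathbb P}$. Let $\mu$ be the law of $z$, and put
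$$D=\int|x-x'|^2\,d\pi,\qquad J(v)=\int\langle v(z'),x-x'\rangle\,d\pi .$$

*Linearization.* For each $\delta>0$ there is $C_\delta$ such that
$$|\ell(z)-\ell(z')-\langle\nabla_x\ell(z'),x-x'\rangle|\le\delta|x-x'|+C_\delta\,c(z,z').$$
Hence, uniformly over plans of cost at most $\varepsilon_0+r^2$,
$$\mathbf E^\mu\ell=R(\ell)+J(\nabla_x\ell)+o_P(r).\tag{3}$$
Apply (3) to a function $u(x)$. Since $\int u\,d\nu=R(u)+O_P(n^{-1/2})$, we get $J(\nabla u)=o_P(r)$. The bound $|J(v)|\le\|v\|_{L^2(\hat{\mathbb P})}\sqrt D$ and the law of large numbers extend this to every fixed element of $\mathcal G$.

If $\Omega=0$, this proves (2) for $\ell$. Otherwise write $\nabla_x\ell=g+\Omega e$, with $g\in\mathcal G$, $e\perp\mathcal G$ and $\|e\|=1$. Then
$$\mathbf E^\mu\ell=R(\ell)+\Omega\,J(e)+o_P(r).\tag{4}$$

*Completing the square.* Fix $t\in\mathbb R$. Expand $\int|x-x'-tr\,e(z')|^2\,d\pi$ and apply Lemma 8 to $te$. Uniformly over all plans, whatever their cost,
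$$D-2trJ(e)+t^2r^2\ge\varepsilon_0-o_P(r^2).\tag{5}$$
Equality holds, up to $o_P(r^2)$, for the plan $\pi_t$ that is optimal for the displaced sample and keeps every label.

*Upper bound.* If $D\le\varepsilon_0+s^2r^2$ and $t>0$, then (5) gives $J(e)\le r(s^2+t^2)/(2t)+o_P(r)$. Take $t=s$, or let $t\downarrow0$ if $s=0$, and apply (4).

*Lower bound.* Fix $0<t<s$ and consider the plan $\pi_t$. Subtract the equality at $t$ from the inequalities (5) at $t\pm\delta$. This gives
$$\mp2\delta r\,\big(J(e)-tr\big)+\delta^2r^2\ge-o_P(r^2).$$
Since $\delta$ is arbitrary, $J(e)=tr+o_P(r)$. The equality at $t$ now gives
$$D=\varepsilon_0+t^2r^2+o_P(r^2).$$
After the relabeling in (A4), the first marginal of $\pi_t$ lies in the slice of radius $\varepsilon_0+s^2r^2$ with probability tending to one. By (4), its expected loss is $R(\ell)+tr\Omega+o_P(r)$. Let $t\uparrow s$.

*The ball.* Equation (3) does not use the marginal of $x$, so Cauchy–Schwarz gives the upper bound in (1). For the lower bound, move $x_i$ by $\sqrt\varepsilon\,v(z_i)/\|v\|_{L^2(\hat{\mathbb P})}$, where $v$ is $\nabla_x\ell$ set to zero in a thin neighborhood of $\partial\mathcal X$. No move is needed if $\Omega^{\rm ball}=0$.

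*Uniformity in the loss.* Every $k\in C^1$ satisfies $|k(z)-k(z')|\le C\|k\|_{C^1}\sqrt{c(z,z')}$. For $\mu\in\mathcal B_\varepsilon$ it follows that
$$|\mathbf E^\mu k-R(k)|\le C\|k\|_{C^1}(\sqrt\varepsilon+\sqrt{\varepsilon_*}).$$
Both regularizers are Lipschitz in the $C^1$ norm, so a finite net gives uniformity over compact sets of losses. ∎

## Appendix C. Proof of the covering radius theorem

Theorem 3 follows from the next proposition. Apply it to $\mathbb P_{\mathcal X}$ using (A4), and to $\iota_\#\mathbb P$ using (A2). The range of $\Lambda$ and the equality cases follow from strict concavity of $t\mapsto t^{1-q/d}$.

**Proposition 9.** *Let $\lambda$ be a compactly supported, Riemann integrable probability density. For $\tau\in(0,\infty]$, let $T_\tau$ be the optimal transport cost for $|x-x'|^q\wedge\tau$. Then $n^{q/d}T_\tau(\lambda,\hat\lambda)\to\beta\int\lambda^{1-q/d}$.*

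*Proof.* In this appendix $r=n^{-1/d}$.

**Step 1: Reduction to step functions.** Choose step functions $0\le\underline\lambda\le\lambda\le\overline\lambda$ on a cubic grid that are close in $L^1$. Split $\lambda$ into the cubes of $\underline\lambda$ and a small remainder. Then (A3) and Theorem 6 give the upper bound.

Similarly, split the normalization of $\overline\lambda$ into $\lambda$ and a small remainder. By (A3), the lower bound for $\lambda$ follows from the lower bound for step functions.

**Step 2: Small potentials on a cube.** Let $U$ be uniform on the unit cube. We claim that there are random continuous functions $\phi,\psi$ such that:

1. $\phi(x)-\psi(x')\le|x-x'|^q$ on the cube;
2. $\int\phi\,dU-\int\psi\,d\hat U\ge(\beta-o_P(1))r^q$;
3. $\|\phi\|_\infty+\|\psi\|_\infty=o_P(1)$, and $\|\phi\|_{L^2}=o_P(r)$ if $q=2$.

*Case $q=2$.* Take optimal Kantorovich potentials with $\int\phi=0$ and $\psi(x')=\max_x(\phi(x)-|x-x'|^2)$. If $x\mapsto\hat x$ is the optimal map, then $\nabla\phi=2(x-\hat x)$ almost everywhere. Hence $\|\nabla\phi\|_{L^2}=O_P(r)$.

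For a fixed Neumann eigenfunction $u$ with eigenvalue $\gamma>0$, Taylor's formula gives
$$\gamma\int\phi u=\int\langle\nabla\phi,\nabla u\rangle=2\int u\,d(U-\hat U)+O_P(r^2)=o_P(r).$$
The eigenvalues above $N$ contribute at most $\|\nabla\phi\|_{L^2}^2/N$ to $\|\phi\|_{L^2}^2$. Therefore $\|\phi\|_{L^2}=o_P(r)$. As $\phi$ is uniformly Lipschitz, $\|\psi\|_\infty\le\|\phi\|_\infty=o_P(1)$.

*Case $q=1$.* We take $\psi=\phi$ and put $\sigma=(U-\hat U)/r$. Fix a small $\delta>0$. Choose a Lipschitz cutoff $\chi$, with values in $[0,1]$, that vanishes on the boundary of the cube and equals one off a collar of volume $\delta$. Let $a=\delta/\operatorname{Lip}\chi\le\delta$.

Take a finite $a$-net, in the uniform norm, of the 1-Lipschitz functions that vanish at the origin. For 1-Lipschitz $g$, put
$$V(g)=\max\Big\{\int\phi\,d\sigma:\ \operatorname{Lip}\phi\le1,\ \|\phi-g\|_\infty\le a\Big\}.$$
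By bounded differences, $V(g)=\mathbf EV(g)+o_P(1)$. The maximum of $V$ over the net is $W_1(U,\hat U)/r$, which tends to $\beta$. Hence some *deterministic* $g=g_n$ in the net satisfies $V(g)\ge\beta-o_P(1)$.

The law of $V(g)$ is unchanged when $g$ is composed with a reflection $x_k\mapsto1-x_k$. Average the maximizers over the group generated by these reflections. We obtain a 1-Lipschitz $\phi_1$, within $a$ of the symmetrization $\bar g$ of $g$, with $\int\phi_1\,d\sigma\ge\beta-o_P(1)$.

The function $\bar g$ agrees on opposite faces. Therefore $\phi_2=\bar g+\chi(\phi_1-\bar g)$ is $(1+\delta)$-Lipschitz on the torus and within $a$ of $\bar g$. The difference $\phi_1-\phi_2$ is 3-Lipschitz and supported in the collar, so (A3) gives
$$\int\phi_2\,d\sigma\ge\beta-C\delta^{1-1/d}-o_P(1).$$

The law of the sample is invariant under translations of the torus. A function with the same Lipschitz bound and the same lower bound thus exists within $a$ of each fixed translate of $\bar g$. Average these functions over the translations in $(m^{-1}\mathbb Z/\mathbb Z)^d$, where $m\ge\sqrt d/\delta$. The average of the translates of $\bar g$ is $1/m$-periodic, so the result is within $2\delta$ of a constant. Subtract this constant, divide by $1+\delta$, and let $\delta\to0$ slowly with $n$. This proves the claim.

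**Step 3: The lower bound for a step function.** On each grid cube of positive mass, use the rescaled potentials of Step 2 for the sample points in that cube. Put $A(w)=\int w\phi\,d\lambda-\int w\psi\,d\hat\lambda$. Property 2 gives
$$A(1)\ge\Big(\beta\int\lambda^{1-q/d}-o_P(1)\Big)r^q .$$
If $w$ is Lipschitz with values in $[0,1]$, and $x,x'$ lie in the same cube, then
$$w(x)\phi(x)-w(x')\psi(x')\le|x-x'|^q+\operatorname{Lip}(w)\,|\phi(x)|\,|x-x'|.\tag{6}$$
By property 3 and Hölder's inequality, the last term integrates to $o_P(r^q)$ against any plan that has cost $O_P(r^q)$ and first marginal at most $\lambda$.

Fix a small $a$ with $a^q\le\tau$. Let the cutoff $\chi$ now vanish within distance $a$ of the grid faces and equal one beyond distance $2a$. Match the collar of each cube to its own sample by (A3), and integrate (6) with $w=1-\chi$. This gives $A(1-\chi)\le(\omega(a)+o_P(1))r^q$, where $\omega(a)\to0$ as $a\to0$.

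Next take $w=\chi$ and an optimal plan for $T_\tau$. Pairs with $|x-x'|\ge a$ have mass $O_P(r^q)$, so by property 3 they contribute $o_P(r^q)$ to $A(\chi)$. Every other pair either lies in one cube, where (6) applies, or has $\chi(x)=\chi(x')=0$. Thus $A(\chi)\le T_\tau(\lambda,\hat\lambda)+o_P(r^q)$. Add the two bounds and let $a\to0$. ∎

## Appendix D. Proof of the error rate theorem

Return to $r=\sqrt{b_n}$, and put $\Delta=s^2r^2$. Choose coordinates $x=(t,\xi)\in\mathbb R\times\mathbb R^{d-1}$ in which $\ell=\mathbf 1\{yt\le0\}$. Let $I=\int_Hp_+p_-/p$, so that $\Omega=2\sqrt I$. The width $h$ below is a fixed positive multiple of $r$, and $\omega(\delta)$ denotes a quantity that tends to zero with $\delta$.

Any $\mu$ with feature marginal $\mathbb P_{\mathcal X}$ has class densities $p_\pm\pm m$, where $-p_+\le m\le p_-$. In these terms,
$$\mathbf E^\mu\ell-R(\ell)=-\int m\operatorname{sgn}t .$$

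**Upper bound.** Fix $\delta>0$, and apply Proposition 9 with $\tau=\delta^2$. By Kantorovich duality there is a 1-Lipschitz function, bounded by $\delta^2$, whose integral against $\mathbb P_{\mathcal X}-\hat{\mathbb P}_{\mathcal X}$ is $\varepsilon_0+o_P(r^2)$.

Multiply it by the cutoff that rises linearly from $0$ at $|t|=\delta$ to $1$ at $|t|=2\delta$. The product $\phi$ is $(1+\delta)$-Lipschitz and vanishes for $|t|\le\delta$. By (A3),
$$\int\phi\,d(\mathbb P_{\mathcal X}-\hat{\mathbb P}_{\mathcal X})\ge\varepsilon_0-(\omega(\delta)+o_P(1))r^2 .$$

Let $\zeta:\mathbb R^{d-1}\to[-1,1]$ be Lipschitz, and let $g$ be $t-h\zeta(\xi)$ clipped to $[-h,h]$. For large $n$, the gradients of $\phi$ and $g$ have disjoint supports and $2h\le\kappa$. Hence $\phi(x)-yg(x)$ is $(1+\delta)$-Lipschitz for $c$. Integrate it against $\mu-\hat{\mathbb P}$, with $\mu$ in the slice:
$$\int\phi\,d(\mathbb P_{\mathcal X}-\hat{\mathbb P}_{\mathcal X})-2\int gm+O_P(n^{-1/2})\le(1+\delta)(\varepsilon_0+\Delta).$$
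As $\delta$ is arbitrary, $-2\int gm\le\Delta+o_P(r^2)$ uniformly over the slice. The bounds on $m$ now give
$$\begin{aligned}-\int m\operatorname{sgn}t&\le-\frac1h\int gm+\int_{t>0}p_+\Big(1-\frac gh\Big)+\int_{t<0}p_-\Big(1+\frac gh\Big)\\&\le\frac\Delta{2h}+\frac h2\int_H\big[p_+(1+\zeta)^2+p_-(1-\zeta)^2\big]+o_P(r).\end{aligned}$$
As $\zeta$ approximates $(p_--p_+)/p$, the last integral approaches $4I$. Minimizing $\Delta/(2h)+2hI$ over $h$ gives $2\sqrt{\Delta I}$.

**Lower bound.** By (A5) we may assume $sI>0$. Let $\mu_0$ equal $\mathbb P$ on the slab $|t|\le\delta$. Outside the slab, match $\mathbb P_{\mathcal X}$ optimally to the sample points lying there, normalized to the same mass, and carry their labels along. By (A3) and Proposition 9,
$$\mathcal W_c(\mu_0,\hat{\mathbb P})\le\varepsilon_0+(\omega(\delta)+o_P(1))r^2 .$$
In particular $\mathcal W_c(\mu_0,\mathbb P)=O_P(r^2)$. Off the slab, $\ell$ agrees with a Lipschitz function, so $\mathbf E^{\mu_0}\ell=R(\ell)+O_P(r^2)$.

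We now exchange labels across $H$. Put
$$a_\pm(\xi)=\min_{|t|\le2h}p_\pm(t,\xi),\qquad k(\xi)=\frac{2h\,a_+a_-}{a_++a_-},$$
with $k=0$ when $a_+a_-=0$. Where $k>0$, relabel density $a_+$ from $+$ to $-$ on $0<t<k/a_+$. Also relabel density $a_-$ from $-$ to $+$ on $-k/a_-<t<0$.

Both marginals are preserved. The two intervals have total length $2h$, so each class moves mass $k(\xi)$ over mean distance $h$. The exchange therefore costs at most $2h\int k=4h^2I+o(r^2)$, and it adds $2\int k=4hI+o(r)$ to the loss.

Take $4h^2I<\Delta$ and then $\delta$ small. By the triangle inequality and (A4), we obtain a member of the slice with probability tending to one. Let $4h^2I\uparrow\Delta$.

**The ball.** Put $S=\int_Hp$. The function $(1-(yt)_+/h)_+$ dominates $\ell$ and is $1/h$-Lipschitz for $c$ when $h\le\kappa$. The slack is thus at most $\varepsilon/h+hS/2+o_P(r)$. Conversely, project onto $H$ all examples with $0<y_it_i<h$. This costs $h^2S/2+o_P(r^2)$ and gains $hS+o_P(r)$. Optimizing $h$ in both bounds gives $\sqrt{2\varepsilon S}$. ∎

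## Appendix E. Proof of Proposition 5

The slack of the ball is $(L+o_P(1))\varepsilon_*$. The upper bound follows from the definition of $L$. For the lower bound, take a nearly maximizing pair $(z,z')$ and move sample mass from near $z'$ to $z$.

For the slice, fix $s\in(0,1)$ and put
$$\tilde c(x,z')=\min_y\Big[c((x,y),z')-\frac sL\big(\ell(x,y)-\ell(z')\big)\Big].$$
Let $T$ be the optimal cost for $\tilde c$ between $\mathbb P_{\mathcal X}$ and $\hat{\mathbb P}$. Integrating against any feasible plan shows that the slack is at most $\frac Ls(\varepsilon_*-T)+O_P(n^{-1/2})$. Also,
$$T\ge\int\min_i\tilde c(x,z_i)\,p(x)\,dx .$$

Let $x$ be an interior point of $\mathcal X$ at which every $p_y$ is continuous and $p(x)>0$. For $z'\in\operatorname{supp}\mathbb P$, the bracket above is at least $(1-s)c$. For small $u$, the event $\tilde c(x,z')\le u$ thus forces $y=y'$ and $|x-x'|=O(u)$.

To first order, this event is the ellipsoid $|x-x'|-\langle v,x-x'\rangle\le u$, with $v=\frac sL\nabla_x\ell(x,y')$. We have $|v|\le s$ whenever $p_{y'}(x)>0$. The ellipsoid has volume $\omega_du^d(1-|v|^2)^{-(d+1)/2}$, where $\omega_d$ is the volume of the unit ball. Therefore
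$$\mathbb P\{\tilde c(x,Z)\le u\}\le(1+o(1))\,p(x)\,\omega_du^d(1-s^2)^{-(d+1)/2}.$$
Independence and Fatou's lemma give
$$\liminf n^{1/d}\,\mathbf ET\ge\Gamma(1+1/d)\,\omega_d^{-1/d}(1-s^2)\int p^{1-1/d}.$$

Talagrand (1992) proved that two independent uniform samples in the unit cube satisfy, almost surely,
$$\limsup n^{1/d}W_1(\hat U,\hat U')\le\omega_d^{-1/d}\Big(1+C\,\frac{\log d}d\Big),$$
with $C$ universal. By (A1) and Jensen's inequality, $\beta$ obeys the same bound. Theorem 3, (A1) and $\Gamma(1+1/d)\ge1-1/d$ now yield
$$T/\varepsilon_*\ge1-s^2-C\log(Kd)/d-o_P(1).$$
Take $s^2=\log(Kd)/d$ if this is less than one. Otherwise the claim holds because the slice is contained in the ball. ∎

## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- F. Barthe, C. Bordenave. Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*, 2013.
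- D. Bartl, S. Drapeau, J. Obłój, J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A*, 2021.
- L. Bungert, N. García Trillos, R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.
- S. Dereich, M. Scheutzow, R. Schottstedt. Constructive quantization: approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- V. Dobrić, J. E. Yukich. Asymptotics for transportation cost in high dimensions. *J. Theoret. Probab.*, 1995.
- C. Frogner, S. Claici, E. Chien, J. Solomon. Incorporating unlabeled data into distributionally-robust learning. arXiv:1912.07729, 2019.
- R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Operations Research*, 2023.
- R. Gao, X. Chen, A. J. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. *Operations Research*, 2024.
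- M. Huesmann, M. Goldman, D. Trevisan. Asymptotics for random quadratic transportation costs. Preprint, 2024.
- M. Huesmann, A. Wachtel. Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066, 2026.
- N. Sauldubois, N. Touzi. First-order martingale model risk and semi-static hedging. arXiv:2410.06906, 2024.
- S. Shafieezadeh-Abadeh, P. Mohajerin Esfahani, D. Kuhn. Distributionally robust logistic regression. *NeurIPS*, 2015.
- M. Talagrand. Matching random samples in many dimensions. *Ann. Appl. Probab.*, 1992.
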